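# Evolved Quantum Boltzmann Machines Can Be Learned in Polynomial Time at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evolved quantum Boltzmann machine is a thermal state of one local Hamiltonian that has evolved under a second one. We prove that, on a lattice of any dimension, such a state can be learned from copies in polynomial time. This holds at every fixed temperature and every fixed evolution time, with both Hamiltonians unknown. The result follows from a more general theorem: every lattice Hamiltonian whose terms decay exponentially in their size, at any rate and with any strength, can be learned to local error $\varepsilon$ from $\mathrm{poly}(1/\varepsilon)\log n$ copies of its thermal state. This inverse problem is not Lipschitz stable, and our main tool is a Hölder stability inequality that is independent of the system size. When the unevolved thermal state is noninteracting, one dimensional, or at high temperature, the learner also outputs a polynomial-size circuit that generates the state. In contrast, fitting the original parameters is NP-hard, and learning at long evolution times is at least as hard as learning parities with noise.

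## I. Introduction

### A. Motivation

Minervini, Patel, and Wilde [1] introduced the states

$$
\omega(\theta,\phi)=e^{-iH(\phi)}\rho(\theta)e^{iH(\phi)},\qquad \rho(\theta)=\frac{e^{-G(\theta)}}{\operatorname{Tr}e^{-G(\theta)}},\tag{1}
$$

where $G(\theta)=\sum_j\theta_jG_j$ and $H(\phi)=\sum_k\phi_kH_k$ are local Hamiltonians. Two of their applications, generative modeling and the estimation of time-evolved thermal states, start from copies of an unknown state. They derived gradients for the first and Cramér–Rao bounds for the second. Later work gave training procedures with local convergence guarantees [2]. These results do not decide whether a state of the form (1) can be learned efficiently.

Two limiting cases are well understood. For $H=0$, the task is Hamiltonian learning from thermal states. It was first solved with polynomially many copies [3], then in polynomial time at high temperature [4], and then at every fixed temperature [5]. Much faster algorithms are now available [6–9]. For a pure product input and a shallow circuit, polynomial-time learners were found in [10–12].

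Neither line of work covers the combination. The circuit learners use the purity of the input and strict light cones. The low-temperature Hamiltonian learners assume that each term acts on a bounded number of qubits. The state (1), however, is the thermal state of

$$
K=e^{-iH(\phi)}G(\theta)e^{iH(\phi)},\tag{2}
$$

which has terms of every size.

Truncating $K$ does not reduce the problem to the known one. Discarding terms on more than $s$ sites causes an error $e^{-s/\kappa}$, where $\kappa$ grows with the evolution time. Inverting the map from Hamiltonians to states on $s$ sites can magnify errors by $e^{Cs}$, which outweighs this decay. The truncated Hamiltonian also has $\mathrm{poly}(1/\varepsilon)$ unknown coefficients per site, too many for an exhaustive local search.

### B. Main results

Let $\Lambda\subset\mathbb Z^D$ be a box with $n$ qubits. Assume that every $G_j$ and $H_k$ has support of diameter at most $R_0$, and that for every site $i$,

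$$
\sum_{j:\,i\in\operatorname{supp}G_j}\|\theta_jG_j\|\le\beta,\qquad \sum_{k:\,i\in\operatorname{supp}H_k}\|\phi_kH_k\|\le t.\tag{3}
$$

Thus $\beta$ plays the role of an inverse temperature and $t$ that of an evolution time. The learner knows only $\Lambda$, $R_0$, $\beta$, and $t$.

Our main result is an algorithm that outputs a Hamiltonian whose thermal state $\hat\omega$ satisfies $\|\ln\hat\omega-\ln\omega(\theta,\phi)\|\le\varepsilon$, in time $(n/\varepsilon)^{\mathrm{poly}(\beta,t)}$. It makes no assumption on correlation decay or mixing, so it also applies in ordered phases and at critical points. To our knowledge, it is also the first polynomial-time learner for general exponentially decaying interactions at arbitrary temperature. Table I lists the results.

| Task | Result | Statement |
|---|---|---|
| Learn a quasi-local Hamiltonian to local error $\varepsilon$ | $\mathrm{poly}(1/\varepsilon)\log n$ copies, time nearly linear in $n$ | Theorem 7 |
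| Learn $\omega(\theta,\phi)$ | Time $(n/\varepsilon)^{\mathrm{poly}(\beta,t)}$ | Theorem 8 |
| Learn a circuit generating $\omega(\theta,\phi)$ | Polynomial time, under a condition on $G$ alone | Theorem 9 |
| Fit $(\theta,\phi)$ | NP-hard | Proposition 11(a) |
| Learn at large $t$ | At least as hard as noisy parities on $\Omega(t)$ bits | Proposition 11(b) |

*Table I. Summary of results.*

The central new ingredient is Theorem 4, which shows that a quasi-local observable that is small in a thermal state is small in operator norm.

The other ingredients build on earlier ideas.

- Testing a candidate Hamiltonian by the drift of the state under its Gibbs sampler is the approach of [7, 8]. Our sampler is of the type constructed in [13, 14].
- That entropy production controls commutators was shown in [15]. We derive the form that we need from the optimizers in Kosaki's variational formula [16].
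- Bounds on the effect of local operations on a thermal norm appear in [3, 6].
- Online updates were used to learn classical Markov random fields in [17], and we use the regret argument of [18].
- Lemma 2 is a form of the volume-tailed Lieb–Robinson bound of [19]; see also [20]. We include a proof.

### C. Paper organization

Section II shows that $K$ is quasi-local. Section III establishes the stability inequalities, and Section IV gives the algorithm. Section V treats generative modeling and the limitations, and Section VI concludes. Longer proofs appear in the appendices.

## II. Evolved quantum Boltzmann machines as quasi-local thermal states

Distances are in the $\ell_\infty$ metric, and sites at distance one are adjacent. The constants $C,c>0$ depend only on $D$ and $R_0$ and may change from line to line. We use the standard fact that at most $C^m$ connected sets of size at most $m$ contain a given site. The operator norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the Schatten norm.

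**Definition 1.** Let $\kappa\ge2$. A Hamiltonian is *$\kappa$-quasi-local* if $K=\sum_SK_S$, where $S$ ranges over nonempty connected sets, $K_S$ is Hermitian and supported on $S$, and

$$
\sum_{S\ni i}\|K_S\|\,e^{|S|/\kappa}\le\kappa\quad\text{for all }i.\tag{4}
$$

Every fixed decay rate and every fixed temperature are covered by a sufficiently large $\kappa$.

**Lemma 2.** Let $H$ satisfy (3), and let the support of a Hermitian operator $O$ have diameter at most $R_0$. There are $\ell\le C(1+t)$ and a decomposition $e^{-iH}Oe^{iH}=\sum_SO_S$ into Hermitian terms on connected sets $S\supseteq\operatorname{supp}O$ such that

$$
\sum_S\|O_S\|\,e^{2|S|/\ell^D}\le C\|O\|.
$$

**Proof.** See Appendix A. ∎

**Corollary 3.** The Hamiltonian (2) is $\kappa$-quasi-local with $\kappa=C(1+\beta)(1+t)^{D^2}$.

**Proof.** Apply Lemma 2 to each $\theta_jG_j$. A resulting set $S$ that contains $i$ has $|S|\ge \operatorname{dist}(i,\operatorname{supp}G_j)$. Therefore

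$$
\sum_{S\ni i}\|K_S\|e^{|S|/\ell^D}\le C\sum_j\|\theta_jG_j\|\,e^{-\operatorname{dist}(i,\operatorname{supp}G_j)/\ell^D}\le C\beta\ell^{D^2}.\qquad∎
$$

Let $E_i$ be the normalized partial trace at site $i$, and put $\Delta_i=\mathrm{id}-E_i$ and $E_{<i}=\prod_{j<i}E_j$ for a fixed order of the sites. Then $\Delta_iX$ is the part of $X$ that acts nontrivially at $i$, and

$$
\|\Delta_iX\|\le\frac14\sum_{A}\|[A,X]\|,\qquad X-2^{-n}\operatorname{Tr}[X]\,I=\sum_iE_{<i}\Delta_iX,\tag{5}
$$

where $A$ ranges over the three Pauli operators at $i$.

The *local error* of an estimate $\hat K$ is $\max_i\|\Delta_i(\hat K-K)\|$. If it is at most $\varepsilon$, then every nonidentity Pauli coefficient is correct to within $\varepsilon$. By (5), $\hat K-K$ is then within $n\varepsilon$ of a multiple of $I$.

## III. Stability inequalities for quasi-local thermal states

Throughout this section, $K$ is $\kappa$-quasi-local and $\omega\propto e^{-K}$ is its thermal state.

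### A. From the thermal norm to the operator norm

**Theorem 4.** Let $X=\sum_SX_S$, where $X_S$ is supported on $S$, the sets $S$ are connected and contain a common site, and $\sum_S\|X_S\|e^{|S|/\kappa}\le1$. If $X=Y+Y^\dagger$ with $\|Y\|\le1$, then

$$
\|X\|\le C\,\|Y\sqrt\omega\|_2^{\,a},\qquad a=c\,\kappa^{-D-3}.\tag{6}
$$

**Proof.** See Appendix B. ∎

The operator $Y$ need not be local. Taking $Y=X/2$ gives $\|X\|\le C\operatorname{Tr}[\omega X^2]^{a/2}$.

The proof computes the expectation of $X$ in an arbitrary state $\psi$ by inclusion–exclusion over hybrid states, which agree with $\psi$ on some large cubes and with $\omega$ elsewhere. Enlarging the cubes increases the decay of $X$ per cube, while the cost of inclusion–exclusion per cube stays fixed. The large cost of altering $\omega$ on a cube multiplies only $\|Y\sqrt\omega\|_2^{\alpha}$, for a fixed $\alpha>0$, and never the tail of $X$.

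### B. Testing a candidate Hamiltonian

Let $K'$ be a candidate with thermal state $\omega'$. Define

$$
\mathcal F(X)=\frac X2-\frac18\int_{\mathbb R}d\tau\,p(\tau)\,e^{-iK'\tau/2}[K',X]\,e^{iK'\tau/2},\tag{7}
$$

where $p(\tau)=\frac2\pi\ln|\coth(\pi\tau/2)|$ is the high-peak-tent probability density used in [1]. Its Fourier transform is $\tanh(x/2)/(x/2)$. Hence, in an eigenbasis of $\omega'$ with eigenvalues $q_j$,

$$
\mathcal F(X)_{jk}=\frac{\sqrt{q_j}}{\sqrt{q_j}+\sqrt{q_k}}\,X_{jk}.
$$

For Hermitian $X$, it follows that

$$
\mathcal F(X)+\mathcal F(X)^\dagger=X,\qquad \mathcal F(X)\sqrt{\omega'}=\sqrt{\omega'}\,\mathcal F(X)^\dagger.\tag{8}
$$

For a single-site Pauli operator $A$, set

$$
B=\mathcal F(A),\qquad N=\mathcal F(B^\dagger B),\qquad \mathcal L_A(\sigma)=B\sigma B^\dagger-N\sigma-\sigma N^\dagger.\tag{9}
$$

Since $N+N^\dagger=B^\dagger B$, this is a Lindblad generator. By (8), both $B\omega'B^\dagger$ and $N\omega'+\omega'N^\dagger$ equal $\sqrt{\omega'}B^\dagger B\sqrt{\omega'}$, so $\mathcal L_A(\omega')=0$. The entropy production in the state $\omega$ is

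$$
\Sigma_A(K')=\operatorname{Tr}\big[\omega\,\mathcal L_A^\dagger(K-K')\big].\tag{10}
$$

For a fixed candidate, this is an affine function of the unknown $K$, and its coefficients can be measured on $\omega$.

**Proposition 5.** With $u_\tau=e^{-iK'\tau}e^{iK\tau}$,

$$
\Sigma_A(K')\ge\frac\pi2\int_{\mathbb R}d\tau\,\frac{\|[B,u_\tau]\sqrt\omega\|_2^2}{\sinh^2(\pi\tau)}\ge0.
$$

**Proof.** See Appendix C. ∎

Fix a site $i$. Let $V_u$ be the set of sites within distance $u$ of $i$, and write $V=V_r$. From now on, $Q$ denotes a factor bounded by $(\kappa r)^C$, which may change from line to line.

**Theorem 6.** Let $K'$ be $\kappa$-quasi-local with all terms supported in $V$, and let $A$ be a Pauli operator at $i$. Then

$$
\|[A,K-K']\|\le Q\,\Sigma_A(K')^{a/3}.
$$

**Proof.** We have $\|K'\|\le\kappa|V|$, so $B$ is supported in $V$ and $\|B\|\le Q$. For $O$ supported in $V$, (4) gives

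$$
\|\mathrm{ad}_K(O)\|\le2\kappa|V|\|O\|,\qquad \|\mathrm{ad}_K^2(O)\|\le4\kappa^2|V|(|V|+\kappa)\|O\|.
$$

Let $f(\tau)=u_\tau^\dagger Bu_\tau$. Then $f'(0)=i[B,K-K']$, and

$$
\|f''(\tau)\|=\big\|(\mathrm{ad}_K^2-2\,\mathrm{ad}_K\mathrm{ad}_{K'}+\mathrm{ad}_{K'}^2)(e^{iK'\tau}Be^{-iK'\tau})\big\|\le Q,
$$

because $e^{iK'\tau}Be^{-iK'\tau}$ is supported in $V$.

Put $\xi=\|[B,K-K']\sqrt\omega\|_2$, and take $Q\ge\xi$. For $|\tau|\le\xi/Q$, Taylor's theorem gives

$$
\|[B,u_\tau]\sqrt\omega\|_2=\|(f(\tau)-B)\sqrt\omega\|_2\ge|\tau|\xi/2.
$$

Proposition 5 therefore yields $\Sigma_A(K')\ge c\,\xi^3/Q$.

Since $A=B+B^\dagger$, the operators $X=i[A,K-K']/Q$ and $Y=i[B,K-K']/Q$ satisfy $X=Y+Y^\dagger$. For a suitable $Q$ they meet the other hypotheses of Theorem 4, and the claim follows. ∎

## IV. Learning algorithm

The algorithm treats each site $i$ separately. Let $r$ be a multiple of $8$, and let $\mathcal S$ be the collection of connected sets $S\subseteq V$ with $|S|\le r/2$. A candidate $K'=\sum_{S\in\mathcal S}K'_S$ is described by the vector $x=(x_{S,P})\in\mathbb R^d$ of Pauli coefficients of its terms, where $d\le C^r$. Let $\mathcal C$ be the convex set of vectors for which (4) holds.

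**Algorithm 1 (at site $i$).**

1. Set $x_1=0$, $\eta=e^{-r}/d$, and $T=\lceil de^{2r}\rceil$.
2. For $m=1,\dots,T$, let $K_m$ be the candidate described by $x_m$, and form its generators (9) for the three Pauli operators $A$ at $i$.
   - From fresh copies of $\omega$, obtain an estimate $\hat v_m$, with Euclidean error at most $e^{-r}$, of the vector $(v_m)_{S,P}=\sum_A\operatorname{Tr}[\omega\,\mathcal L_A^\dagger(P)]$.
   - Let $x_{m+1}$ be the Euclidean projection of $x_m+\eta\hat v_m$ onto $\mathcal C$.
3. Return $K^{(i)}=\frac1T\sum_{m=1}^TK_m$.

The final output is

$$
\hat K=\sum_iE_{<i}\Delta_iK^{(i)}.\tag{11}
$$

As with the estimators of [1], the measurements need only random times, Hamiltonian simulation, and Hadamard tests.

**Theorem 7.** Let $K$ be $\kappa$-quasi-local, let $\varepsilon,\delta\in(0,1/2)$, and put $M=(\kappa/\varepsilon)^{C\kappa^{D+6}}$. For a suitable $r=O(\kappa^{D+6}\ln(\kappa/\varepsilon))$, the estimate (11) has local error at most $\varepsilon$ with probability at least $1-\delta$. The algorithm uses $M\ln(n/\delta)$ copies of $\omega$, one at a time, and $nM\ln(n/\delta)$ gates and arithmetic operations. The output is a linear combination of at most $nM$ Pauli strings, each of weight at most $r/2$.

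**Proof.** See Appendix D. ∎

**Theorem 8.** Let $\omega=\omega(\theta,\phi)$ satisfy (3). With probability at least $1-\delta$:

(a) The Hamiltonian (2) is learned to local error $\varepsilon$ from $\varepsilon^{-\mathrm{poly}(\beta,t)}\ln(n/\delta)$ copies.

(b) With $(n/\varepsilon)^{\mathrm{poly}(\beta,t)}\ln(1/\delta)$ copies and time, the thermal state $\hat\omega$ of $\hat K$ satisfies $\|\ln\hat\omega-\ln\omega\|\le\varepsilon$. In particular, the relative entropy in either order is at most $\varepsilon$, and $\|\hat\omega-\omega\|_1\le\sqrt{2\varepsilon}$.

**Proof.** Part (a) combines Corollary 3 and Theorem 7. For (b), use local error $\varepsilon/2n$. After a shift by a multiple of $I$, we have $\|\hat K-K\|\le\varepsilon/2$, so the logarithms of the partition functions differ by at most $\varepsilon/2$. The last bound is Pinsker's inequality. ∎

## V. Applications and limitations

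### A. Generative modeling

A description of $\hat\omega$ does not by itself give a way to prepare it, since preparation can be hard even for classical $G$ and $H=0$. The proposal in [1] is to pair a tractable $G$ with real-time evolution. We show that in this regime the learner can generate the state without finding either Hamiltonian.

Write $\|X\|_\rho=\|\rho^{1/4}X\rho^{1/4}\|_2$. We say that $G(\theta)$ has *Poincaré constant* $C_{\mathrm P}$ if, for every $s\in[0,1]$ and every Hermitian $X$,

$$
\big\|X-\operatorname{Tr}[\rho(s\theta)X]\,I\big\|_{\rho(s\theta)}^2\le C_{\mathrm P}\sum_P\|[P,X]\|_{\rho(s\theta)}^2,\tag{12}
$$

where $P$ ranges over Pauli strings of diameter at most $R_0$.

**Theorem 9.** Fix $\beta$ and $t$, and suppose that (12) holds with a known $C_{\mathrm P}$. From copies of $\omega(\theta,\phi)$ one can construct, in time $\mathrm{poly}(n,C_{\mathrm P},1/\varepsilon)$ and with probability at least $0.99$, a quantum circuit that prepares $\omega(\theta,\phi)$ to trace-norm error $\varepsilon$.

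**Proposition 10.** Condition (12) holds with $C_{\mathrm P}$ independent of $n$ in each of the following cases:

- $G$ is a sum of single-qubit terms and $\beta$ is fixed.
- $D=1$ and $\beta$ is fixed [21].
- $D$ is arbitrary and $\beta\le c$.

**Proof of Theorem 9 and Proposition 10.** See Appendix E. ∎

The temperature threshold in the last case does not depend on $t$.

### B. Limitations on estimating time-evolved thermal states

The parameters need not be determined by the state, as is clear when $[G,H]=0$. Even finding some consistent parameters is hard, and the growth of our costs with $t$ and $\kappa$ cannot be removed.

**Proposition 11.**

(a) Let $D=2$, and let $R_0$, $\beta$, and $t$ be suitable constants. Given the terms $G_j,H_k$ and copies of a state (1) with parameters in $[-1,1]$, consider the task of finding parameters in $[-1,1]$ that reproduce the state to trace-norm error $1/100$. A polynomial-time quantum algorithm for this task implies $\mathrm{NP}\subseteq\mathrm{BQP}$. This holds even when every $G_j$ acts on one qubit.

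(b) Let $D=1$, $R_0=3$, and $n=t=2m$. Learning $K$ to local error below $\beta/2$ solves learning parities with noise on $m-1$ bits at noise rate $(1-\tanh\beta)/2$, with one sample per copy.

(c) For small $\varepsilon$ and $n\ge\kappa\ln(1/\varepsilon)$, learning all $\kappa$-quasi-local Hamiltonians to local error $\varepsilon$ requires $\varepsilon^{-\Omega(\kappa)}$ copies.

**Proof.** See Appendix F. ∎

Suppose that noisy parities on $m$ bits require quantum time $2^{m^{\Omega(1)}}$. Then (b) and Theorem 8(a) show that, at fixed local error, the cost of learning grows with the evolution time as $2^{t^{\Theta(1)}}$. Part (c) shows that the inverse problem is not Lipschitz stable.

## VI. Conclusion

### A. Summary and discussion

Evolved quantum Boltzmann machines on lattices can be learned in polynomial time at any fixed temperature and evolution time. They can also be regenerated efficiently when $G$ satisfies (12). Both results come from enlarging the model. Fitting $(\theta,\phi)$ is NP-hard, whereas online updates over a convex set of quasi-local Hamiltonians converge globally.

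### B. Future directions

Our exponents are large, and we have not optimized them. Proposition 11(c) concerns all quasi-local Hamiltonians, so the smaller family (1) might be efficiently learnable at the rate $\varepsilon^{-2}$ suggested by the Cramér–Rao bound. It is also open whether generic parameters can be recovered efficiently from $\hat K$. Finally, the lattice enters our proofs through coarse-graining, and general interaction graphs remain to be treated.

## Appendix A: Proof of Lemma 2

**Cluster decomposition.** Tile $\Lambda$ by cubes of side $\ell=qR_0$, where the integer $q\ge3$ is chosen below. Assign each term $h_k=\phi_kH_k$ to one cube that meets its support, and let $b_0$ be a cube that meets $\operatorname{supp}O$. For a set $T$ of cubes, let $O[T]$ be the evolution of $O$ under the terms assigned to $T$. Möbius inversion gives

$$
e^{-iH}Oe^{iH}=\sum_TO_T,\qquad O_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}O[T'].
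$$

Overlapping terms are assigned to equal or adjacent cubes. Hence $O_T=0$ unless $T\cup\{b_0\}$ is connected. In that case $O_T$ is supported on the cubes in or adjacent to $T\cup\{b_0\}$. These form a connected set of at most $3^D(|T|+1)\ell^D$ sites.

Choose $T_0\subseteq T\setminus\{b_0\}$ greedily so that the cubes of $T_0\cup\{b_0\}$ have mutual distance at least three in the lattice of cubes. Their neighborhoods of $3^D$ cubes are then disjoint, and $|T_0|\ge|T|/5^D-1$. We claim that

$$
\|O_T\|\le2^{|T|}\gamma^{|T_0|}\|O\|,\qquad \gamma=\frac{\ell^D\,\big(2t(R_0+1)^D\big)^q}{q!}.\tag{A1}
$$

Fix which cubes of $T\setminus T_0$ belong to $T'$. It suffices to bound the remaining alternating sum over subsets of $T_0$ by $\gamma^{|T_0|}\|O\|$.

**Expansion in causal chains.** Replace each evolution by its Trotter product with $L$ steps. A gate $g$ acts on operators as $\mathrm{id}+\mathcal D_g$, where $\|\mathcal D_g\|\le w_g=2\|h_k\|/L$.

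A *word* is the operator obtained by applying the gates to $O$ in order, with each gate *on* ($\mathrm{id}+\mathcal D_g$), *off* ($\mathrm{id}$), or *marked* ($\mathcal D_g$). Its norm is at most $\|O\|\prod_{g\text{ marked}}w_g$.

We use the following telescoping identity. Let $\mathcal G$ be a set of gates that are on. The word minus the same word with $\mathcal G$ off equals the sum, over $g\in\mathcal G$, of the word with $g$ marked and the earlier gates of $\mathcal G$ off.

Apply this identity to the gates of each cube in $T_0$. The alternating sum becomes a sum of words with one marked gate in each such cube. Each marked gate starts a chain.

Let $g$ be the gate most recently added to a chain, and let $\mathcal G$ consist of the earlier gates that are on and overlap $g$. The gate $g$ overlaps neither $\operatorname{supp}O$ nor an earlier marked gate. If $\mathcal G$ is switched off, the operator reaching $g$ is therefore trivial on its support, and the word vanishes. The identity thus extends the chain by an earlier overlapping gate.

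Continue until each chain has $q$ gates. A chain stays within distance $qR_0=\ell$ of its cube, so it never meets another chain or $\operatorname{supp}O$, as the previous step required.

For one chain, summing $2\|h_k\|$ over the first term gives at most $2t\ell^D$. Each later term gives at most $2t(R_0+1)^D$. The ordered Trotter steps contribute $\binom{L+q-1}{q}L^{-q}$, which tends to $1/q!$. Letting $L\to\infty$ proves (A1).

**Summation.** Taking $q=\lceil C(1+t)\rceil$ makes $\gamma$ smaller than any prescribed constant $\gamma_0$. There are at most $C^{m+1}$ relevant sets $T$ of size $m$. For small enough $\gamma_0$,

$$
\sum_T\|O_T\|\,e^{2\cdot3^D(|T|+1)}\le\|O\|\sum_{m\ge0}C^{m+1}\gamma_0^{\,m/5^D-1}\le C'\|O\|.\qquad∎
$$

## Appendix B: Proof of Theorem 4

### 1. Altering a thermal state on a finite set

Let $P$ be a Pauli string supported on a set $R$. Expand $\mathrm{ad}_K^m(P)$, and group the terms by the sizes $s_1,\dots,s_m$ of the sets involved. Each set must meet $R$ or an earlier set, so (4) gives

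$$
\|\mathrm{ad}_K^m(P)\|\le2^m\sum_{s_1,\dots,s_m\ge1}\Big(|R|+\sum_js_j\Big)^m\prod_j\kappa e^{-s_j/\kappa}\le e^{|R|/2\kappa}\,m!\,(8\kappa^3)^m.
$$

Here we used $x^m\le m!(2\kappa)^me^{x/2\kappa}$. With $\lambda=1/(16\kappa^3)$, it follows that $\|\omega^{-\lambda}P\omega^\lambda\|\le2^{1+|R|/2}$.

Put $\alpha=2\lambda$. The three-lines theorem for Schatten norms gives $\|Y\omega^\lambda\|_{1/\lambda}\le\|Y\|^{1-\alpha}\|Y\sqrt\omega\|_2^\alpha$. Applying Hölder's inequality to $Y\omega^\lambda\cdot\omega^{-\lambda}P\omega^\lambda\cdot\omega^{1/2-\lambda}$, we obtain

$$
\|YP\sqrt\omega\|_2\le2^{1+|R|/2}\,\|Y\|^{1-\alpha}\|Y\sqrt\omega\|_2^{\alpha}.\tag{B1}
$$

Now let $\psi$ be any state, with subscripts denoting marginals, and put $\zeta=\|Y\sqrt\omega\|_2\le1$. We have

$$
\omega_{R^c}\otimes\psi_R\le\omega_{R^c}\otimes I_R=2^{-|R|}\sum_PP\omega P,
$$

where the sum is over the $4^{|R|}$ Pauli strings on $R$. For every state $\sigma$, Cauchy–Schwarz gives $|\operatorname{Tr}[\sigma X]|\le2\operatorname{Tr}[\sigma Y^\dagger Y]^{1/2}$. Together with (B1), this yields

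$$
\big|\operatorname{Tr}[(\omega_{R^c}\otimes\psi_R)X]\big|\le4\cdot2^{|R|}\zeta^\alpha.\tag{B2}
$$

### 2. Coarse-graining

Tile $\Lambda$ by cubes of side $\ell=\lceil2^{D+1}\kappa\ln(3e)\rceil$. Let $T(S)$ be the set of cubes that meet $S$. It is connected and contains the cube $b_0$ of the common site.

A walk around a spanning tree of $S$ has fewer than $2|S|$ vertices, and any $\ell$ consecutive vertices meet at most $2^D$ cubes. Thus $|T(S)|\le2^D(2|S|/\ell+1)$, and

$$
\sum_S\|X_S\|\,(3e)^{|T(S)|}\le(3e)^{2^D}.\tag{B3}
$$

### 3. Inclusion–exclusion

For a set $\mathcal R$ of cubes with union $R$, define

$$
F(\mathcal R)=\operatorname{Tr}[(\omega_{R^c}\otimes\psi_R)X],\qquad \hat F(\mathcal R)=\sum_{\mathcal R'\subseteq\mathcal R}(-1)^{|\mathcal R\setminus\mathcal R'|}F(\mathcal R').
$$

Then $\operatorname{Tr}[\psi X]=\sum_{\mathcal R}\hat F(\mathcal R)$.

Define $F_S$ and $\hat F_S$ in the same way from $X_S$. The marginal of $\omega_{R^c}\otimes\psi_R$ on $S$ is $\omega_{S\setminus R}\otimes\psi_{S\cap R}$, so $F_S(\mathcal R)$ depends only on $\mathcal R\cap T(S)$. Consequently $\hat F_S(\mathcal R)=0$ unless $\mathcal R\subseteq T(S)$, and

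$$
\sum_{\mathcal R}|\hat F_S(\mathcal R)|\le\sum_{\mathcal R\subseteq T(S)}2^{|\mathcal R|}\|X_S\|=3^{|T(S)|}\|X_S\|.\tag{B4}
$$

Fix $m\ge1$. Call $\mathcal R$ *small* if it lies in a connected set of at most $m$ cubes that contains $b_0$.

- There are at most $C^m$ small sets. By (B2), each satisfies $|\hat F(\mathcal R)|\le4\cdot2^{m+m\ell^D}\zeta^\alpha$.
- A set that is not small receives contributions only from those $S$ with $|T(S)|>m$. By (B3) and (B4), these contributions total at most $Ce^{-m}$.

Since $X$ is Hermitian, maximizing over $\psi$ gives

$$
\|X\|\le C^{m\ell^D}\zeta^\alpha+Ce^{-m}.
$$

This also holds for $m=0$. Choose the largest $m$ with $C^{m\ell^D}\le\zeta^{-\alpha/2}$. Then $\|X\|\le C\zeta^{c\alpha/\ell^D}$, which is (6). ∎

## Appendix C: Proof of Proposition 5

Write $\mathcal L=\mathcal L_A$. Direct expansion gives, for every operator $Z$,

$$
\mathcal L^\dagger(Z^\dagger Z)=\mathcal L^\dagger(Z)^\dagger Z+Z^\dagger\mathcal L^\dagger(Z)+[B,Z]^\dagger[B,Z].\tag{C1}
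$$

Let $\omega=\sum_kp_k\Pi_k$ and $\omega'=\sum_jq_j\Pi'_j$ be spectral decompositions. For $s>0$, set

$$
y_s=\sum_{j,k}\frac{q_j}{q_j+sp_k}\Pi'_j\Pi_k,\qquad z_s=I-y_s.
$$

Then $\omega'z_s=s\,y_s\omega$ and $\mathcal L^\dagger(z_s)=-\mathcal L^\dagger(y_s)$. Apply (C1) to $Z=z_s^\dagger$ and use $\mathcal L(\omega')=0$:

$$
0\ge2\operatorname{Re}\operatorname{Tr}[z_s^\dagger\omega'\mathcal L^\dagger(z_s)]=-2s\operatorname{Re}\operatorname{Tr}[\omega\,y_s^\dagger\mathcal L^\dagger(y_s)].
$$

Applying (C1) to $Z=y_s$ now gives

$$
\operatorname{Tr}[\mathcal L(\omega)\,y_s^\dagger y_s]\ge\|[B,y_s]\sqrt\omega\|_2^2.\tag{C2}
$$

We integrate (C2) against $ds/s$. As $s_0\to0$, partial fractions give

$$
\int_{s_0}^\infty\frac{ds}{s}\frac{q_j^2}{(q_j+sp_k)(q_j+sp_l)}=-\ln s_0+\ln q_j-\frac{p_k\ln p_k-p_l\ln p_l}{p_k-p_l}+o(1),
$$

where the fraction equals $1+\ln p_k$ when $k=l$. Multiply by $\Pi_k\Pi'_j\Pi_l$ and sum. The fraction does not depend on $j$, so only its terms with $k=l$ survive. Thus

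$$
\int_{s_0}^\infty y_s^\dagger y_s\,\frac{ds}s=\ln\omega'-\ln\omega-(1+\ln s_0)I+o(1).
$$

Since $\operatorname{Tr}\mathcal L(\omega)=0$, we conclude that

$$
\Sigma_A(K')\ge\int_{\mathbb R}\|W(x)\|_2^2\,dx,\qquad W(x)=[B,y_{e^x}]\sqrt\omega.
$$

The function $W$ decays exponentially at both ends. The coefficient of $\Pi'_j\Pi_k$ in $-\frac{d}{dx}y_{e^x}$ is the logistic density centered at $\ln(q_j/p_k)$. Its characteristic function is $(q_j/p_k)^{i\tau}\,\pi\tau/\sinh(\pi\tau)$. Integration by parts therefore gives

$$
\int_{\mathbb R}e^{i\tau x}W(x)\,dx=\frac{-i\pi}{\sinh(\pi\tau)}\,[B,\omega'^{\,i\tau}\omega^{-i\tau}]\sqrt\omega.
$$

The operator $\omega'^{\,i\tau}\omega^{-i\tau}$ equals $u_\tau$ up to a phase. Plancherel's theorem completes the proof. ∎

## Appendix D: Proof of Theorem 7

Assume $r\ge\kappa$, and put $\nu=e^{-r/(64\kappa^3)}$.

### 1. Truncation

Let $K^\circ=\sum_{S\in\mathcal S}K_S$, and let $x^\circ\in\mathcal C$ be its coefficient vector. We first show that for every candidate $K'$ in $\mathcal C$,

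$$
\|\mathcal L_A^\dagger(K-K^\circ)\|\le Q\nu.\tag{D1}
$$

We use the Lieb–Robinson bound in the following form [22, Theorem 1]. Suppose that $\sum_{S\ni j}\|K'_S\||S|e^{\mu\operatorname{diam}S}\le J$ for all $j$. For operators $X$ and $O$ with disjoint supports at distance $w$,

$$
\|[e^{-iK'\tau}Xe^{iK'\tau},O]\|\le2\|X\|\|O\|\,|\operatorname{supp}X|\,e^{2J|\tau|-\mu w}.
$$

By (4), this applies with $\mu=1/2\kappa$ and $J=2\kappa^2$.

We claim that if $X$ is supported in $V_u$ with $u\le r/4$, then $\mathcal F(X)$ is within $Q\nu\|X\|$ of an operator supported in $V_{u+r/4}$. Make three changes in (7), each of which costs at most $Q\nu\|X\|$.

1. Drop from $[K',X]$ the terms with $|S|>r/8$. What remains is supported in $V_{u+r/8}$.
2. Drop the times $|\tau|>r/(64\kappa^3)$, using $p(\tau)=O(e^{-\pi|\tau|})$ for large $|\tau|$.
3. Average over unitaries outside $V_{u+r/4}$, and bound the change by the Lieb–Robinson inequality.

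Applying the claim twice shows that $B$ and $N$ are within $Q\nu$ of operators supported in $V_{r/2}$. Moreover,

$$
\mathcal L_A^\dagger(O)=B^\dagger[O,B]-[O,N].
$$

The terms of $K-K^\circ$ are of three kinds.

- Terms disjoint from $V$ are annihilated by $\mathcal L_A^\dagger$.
- Terms that meet $V$ and have $|S|>r/2$ have total norm at most $\kappa|V|e^{-r/2\kappa}$, and $\|\mathcal L_A^\dagger\|\le Q$.
- The remaining terms meet both $V$ and its complement and have $|S|\le r/2$. They lie outside $V_{r/2}$ and have total norm at most $\kappa|V|$.

This proves (D1).

### 2. Convergence at one site

Suppose that all estimates $\hat v_m$ have the required accuracy. We have $\|x\|_2\le\kappa|V|$ on $\mathcal C$ and $\|\hat v_m\|_2^2\le Qd$. Projection onto $\mathcal C$ does not increase the distance to $x^\circ$, so

$$
\|x_{m+1}-x^\circ\|_2^2\le\|x_m-x^\circ\|_2^2-2\eta\langle\hat v_m,x^\circ-x_m\rangle+\eta^2Qd.
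$$

Summing over $m$ and including the estimation error gives

$$
\frac1T\sum_m\langle v_m,x^\circ-x_m\rangle\le\frac Q{\eta T}+\eta Qd+Qe^{-r}\le Qe^{-r}.
$$

The same bound holds if each projection is replaced by a point of $\mathcal C$ within $1/T$ of it.

By (10) and (D1), $\langle v_m,x^\circ-x_m\rangle\ge\sum_A\Sigma_A(K_m)-Q\nu$. Each $\Sigma_A(K_m)$ is nonnegative, so $\frac1T\sum_m\Sigma_A(K_m)\le Q\nu$ for each $A$. Theorem 6, the triangle inequality, concavity, and (5) now give

$$
\|\Delta_i(K^{(i)}-K)\|\le Q\,(Q\nu)^{a/3}\le Q\exp(-cr\kappa^{-D-6})=:\varepsilon'.
$$

### 3. Combining the sites

By (5) and (11), $\hat K-K=\sum_iE_{<i}\Delta_i(K^{(i)}-K)$ up to a multiple of $I$. Only terms containing both $i$ and $j$ survive $\Delta_j\Delta_i$, and $K^{(i)}$ and $K$ both satisfy (4). Hence

$$
\|\Delta_j(\hat K-K)\|\le\sum_i\min\big\{2\varepsilon',\,8\kappa e^{-\operatorname{dist}(i,j)/\kappa}\big\}\le C\kappa^{D+1}\sqrt{\varepsilon'}.
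$$

This is at most $\varepsilon$ for $r\ge C\kappa^{D+6}\ln(\kappa/\varepsilon)$.

### 4. Resources

Insert (7) and the Pauli expansion of $K_m$ into $\mathcal L_A^\dagger(P)$. The result is a linear combination of unitaries on $V$ with total weight at most $C^r$. Each unitary is a product of a bounded number of Pauli strings and evolutions $e^{\pm iK_m\tau/2}$, with times drawn from $p$.

Sampling one unitary and performing a Hadamard test on $\omega$ gives an unbiased estimator bounded by $C^r$. Cutting off the times at $O(r)$ and using a product formula makes the bias smaller than $e^{-r}/(2\sqrt d)$ at a cost of $C^r$ gates. By Hoeffding's inequality and a union bound, $C^r\ln(n/\delta)$ repetitions per coordinate make all estimates accurate with probability at least $1-\delta$.

Sites that are congruent modulo $2r+1$ have disjoint sets $V$, so their tests can share a copy. The union bound needs no independence between these sites. The total is therefore $(2r+1)^D\,T\,d\,C^r\ln(n/\delta)\le M\ln(n/\delta)$ copies.

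Each projection onto $\mathcal C$ is a semidefinite program of size $C^r$. This gives the stated running time. ∎

## Appendix E: Proofs for generative modeling

### 1. Proof of Theorem 9

Let $U=e^{-iH}$ and $\omega_s=U\rho(s\theta)U^\dagger\propto e^{-sK}$. We prepare $\omega_1$ from $\omega_0=I/2^n$ by increasing $s$ in $L=\lceil2\kappa n\rceil$ equal steps. At each step we apply $e^{u\mathcal L}$, with $u$ uniform in $[0,T]$. Here $\mathcal L=\sum_A\mathcal L_A$ is built from $K'=sK$, and $A$ ranges over all single-site Pauli operators. We first analyze this procedure with the true $K$.

**Small commutators.** Fix $s$ and a Hermitian $X$ with $\|X\|\le1$. Put $X_u=e^{u\mathcal L^\dagger}(X)$ and $Y_A=[\mathcal F(A),X_u]$. Then $[A,X_u]=Y_A-Y_A^\dagger$ and $\|Y_A\|\le\mathrm{poly}(n)$. By (C1) and stationarity,

$$
-\frac d{du}\operatorname{Tr}[\omega_sX_u^2]=\sum_A\|Y_A\sqrt{\omega_s}\|_2^2=:\zeta_u^2,
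$$

so $\mathbb E_u\,\zeta_u^2\le1/T$.

Every operator $Z$ satisfies $\|Z^\dagger\|_{\omega_s}^2=\|Z\|_{\omega_s}^2\le\|Z\|\,\|Z\sqrt{\omega_s}\|_2$. For a Pauli string $P'$ of weight $w$, the Leibniz rule writes $[P',X_u]$ as a sum of $w$ terms $P_1(Y_A-Y_A^\dagger)P_2$, where $P_1$ and $P_2$ are substrings of $P'$. Applying (B1) to each term gives

$$
\|[P',X_u]\|_{\omega_s}\le\mathrm{poly}(n)\,2^w\zeta_u^{\alpha/2}.
$$

Now let $P$ be a string appearing in (12). By Lemma 2, $UPU^\dagger$ is within $\chi$ of a combination of Pauli strings of weight $O(\ln(1/\chi))$ whose coefficients have absolute sum $\mathrm{poly}(1/\chi)$. Therefore

$$
\mathbb E_u\|[UPU^\dagger,X_u]\|_{\omega_s}\le2\chi+\mathrm{poly}(n/\chi)\,T^{-\alpha/4}.
$$

Apply (12) to $U^\dagger X_uU$. Choosing first $1/\chi$ and then $T$ polynomially large, we obtain

$$
\mathbb E_u\big\|X_u-\operatorname{Tr}[\omega_sX]\,I\big\|_{\omega_s}\le\frac{\varepsilon}{2eL}.
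$$

**One annealing step.** Let $s'=s-1/L$. Since $\|K\|\le\kappa n$, we have $\omega_{s'}=\sqrt{\omega_s}Z\sqrt{\omega_s}$ with $\|Z\|\le e$. Cauchy–Schwarz gives $|\operatorname{Tr}[\omega_{s'}W]|\le e\|W\|_{\omega_s}$ for every $W$. Take $W=X_u-\operatorname{Tr}[\omega_sX]I$ and maximize over $X$ to get

$$
\big\|\mathbb E_u\,e^{u\mathcal L}(\omega_{s'})-\omega_s\big\|_1\le\frac{\varepsilon}{2L}.
$$

The errors of the $L$ steps add up to at most $\varepsilon/2$.

**Implementation.** By (7) and Duhamel's formula, replacing $K$ by an estimate of local error $\varepsilon_0\le1$ changes each generator by at most $\mathrm{poly}(n)\varepsilon_0$ in diamond norm. The total time $LT$ does not depend on $\varepsilon_0$, so an inverse-polynomial $\varepsilon_0$ suffices. Theorem 8 supplies such a $\hat K$.

The resulting operators $B$ and $N$ are linear combinations of efficiently implementable unitaries with polynomial total weight. They can therefore be block-encoded to inverse-polynomial accuracy. A Lindblad evolution with such block-encodings can be simulated for polynomial time, to inverse-polynomial error, by a polynomial-size circuit [23]. ∎

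### 2. Proof of Proposition 10

Each hypothesis is preserved under $G\mapsto sG$, so it suffices to treat $\rho=\rho(\theta)$ with uniform constants.

**Single-qubit terms.** On one qubit, the two quadratic forms in (12) both vanish exactly on multiples of $I$. By compactness, they are uniformly comparable for bounded fields. The inequality then tensorizes, because $I-\prod_i\Pi_i\le\sum_i(I-\Pi_i)$ for commuting projections $\Pi_i$.

**One dimension.** Group the qubits into blocks of size $R_0$, so that $G$ is a nearest-neighbor Hamiltonian. Bergamaschi and Chen consider the generator with Dirichlet form $\sum_P\|[P,X]\|_\rho^2$, where $P$ ranges over Pauli operators on single blocks. They prove that its spectral gap is bounded below independently of $n$ at every fixed temperature [21, Section V and Eq. (1.14)]. This is (12).

**High temperature.** The argument is perturbative, in the spirit of [24]. On Hilbert–Schmidt space, define $h_i\ge0$ by

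$$
\langle\xi,h_i\xi\rangle=\sum_{A\text{ at }i}\|[A,X]\|_\rho^2,\qquad \xi=\rho^{1/4}X\rho^{1/4}.
$$

Expanding $\rho^{\pm1/4}A\rho^{\mp1/4}$ in nested commutators gives $h_i=8\Delta_i+\sum_{m\ge1}h_{i,m}$. The term $h_{i,m}$ acts within distance $mR_0$ of $i$ and has norm at most $(C\beta)^m$. For small $\beta$, it follows that $\sum_{j\ne i}\|[h_i,h_j]\|\le C\beta$.

The kernels of $h_i$ and $h_i+h_j$ have dimensions $4^{n-1}$ and $4^{n-2}$ for every $\beta$. By Weyl's inequality, the nonzero spectrum of $h_i$ lies in $[7,9]$. Its range projection $\Pi_i$ is given by a contour integral, which yields $\|\Pi_i-\Delta_i\|\le C\beta$ and $c_{ij}:=\|[\Pi_i,\Pi_j]\|\le C\|[h_i,h_j]\|$. By Weyl's inequality again, the nonzero spectrum of $\Pi_i+\Pi_j$ is at least $1/2$.

Decompose the pair $\Pi_i,\Pi_j$ into Jordan blocks. In a two-dimensional block, $\Pi_i+\Pi_j$ has eigenvalues $1\pm x$ with $0\le x\le1/2$, and the commutator has norm $x\sqrt{1-x^2}\ge x/2$. Hence $\{\Pi_i,\Pi_j\}\ge-2c_{ij}(\Pi_i+\Pi_j)$, and

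$$
\Big(\sum_i\Pi_i\Big)^2\ge(1-C\beta)\sum_i\Pi_i.
$$

The common kernel is spanned by $\sqrt\rho$, and $h_i\ge7\Pi_i$. This proves (12). ∎

## Appendix F: Proof of Proposition 11

### 1. Fitting the parameters

We reduce from positive one-in-three satisfiability, which is NP-complete [25]. It asks for $\phi_v\in\{\pm1\}$ satisfying given equations $\phi_u+\phi_v+\phi_w=-1$.

Place the instance on a square grid. Give each variable a row of copies and each occurrence a column of copies, with the three columns of a clause adjacent. Tie neighboring copies together by equations $\phi_u-\phi_v=0$. Every equation then involves only nearby variables.

After enlarging the grid by a constant factor, give each variable and each equation its own qubit $q$, with the following linear form and target angle.

| Qubit | $\vartheta_q(\phi)$ | $\vartheta_q^*$ |
|---|---|---|
| Variable | $\frac\pi2\phi_v$ | $\frac\pi2$ |
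| Copy equation | $\frac\pi8(\phi_u-\phi_v)$ | $0$ |
| Clause | $\frac\pi8(\phi_u+\phi_v+\phi_w)$ | $-\frac\pi8$ |

Set $G=\sum_q\theta_qX_q$ and $H=\frac12\sum_q\vartheta_q(\phi)Z_q=\sum_v\phi_vH_v$. Each $H_v$ has bounded norm and range. The state (1) is a product state with Bloch vectors $-\tanh\theta_q\,(\cos\vartheta_q,\sin\vartheta_q,0)$.

Take as target the efficiently preparable product state with Bloch vectors $\frac12(\cos\vartheta_q^*,\sin\vartheta_q^*,0)$, with unused sites maximally mixed. If the instance is satisfiable, the target belongs to the family, with $\tanh\theta_q=\pm\frac12$.

Conversely, parameters that reproduce the target to error $1/100$ satisfy $|\sin(\vartheta_q-\vartheta_q^*)|\le1/50$ for all $q$. Each $\phi_v$ is then within $0.013$ of $\pm1$, and each equation holds to within $0.052$. Rounding gives a satisfying assignment.

### 2. Long evolution times

On $m+1$ qubits, let $O_j=Z_1\cdots Z_jX_{j+1}$ for $0\le j\le m$, and let $h_j=Y_jX_{j+1}$ for $1\le j\le m$. Then

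$$
[h_j,O_{j-1}]=-2iO_j,\qquad [h_j,O_j]=2iO_{j-1},
$$

and $h_j$ commutes with every other $O_k$. Use the perfect-state-transfer couplings of [26]:

$$
H=\frac\pi4\sum_{j=1}^m\sqrt{j(m+1-j)}\,h_j.
$$

On the span of the $O_j$, the map $\mathrm{ad}_H$ acts as $\pm\pi J_y$ for spin $m/2$. Hence $e^{-iH}X_1e^{iH}=\pm O_m$. Choosing $G=\mp\beta X_1$ gives $K=-\beta O_m$.

Embed this system in a chain of $2m$ qubits. For $2\le j\le m$, place qubit $j$ at one of two adjacent sites $(j,0)$ and $(j,1)$, selected by a secret bit $s_j$. Then (3) holds with $R_0=3$ and $t=2m$, and $\omega=2^{-n}(I+\tanh\beta\,O_m)$.

Let $(a,b)$ be a noisy parity sample, so that $a$ is uniform and $b=\sum_{j=2}^ma_js_j+e \pmod 2$, with $\Pr[e=1]=(1-\tanh\beta)/2$. Choose uniform bits $x_1$ and $x_{j,0}$, set $x_{j,1}=x_{j,0}+a_j$, and prepare these bits in the $Z$ basis. Prepare the last qubit in the $X$ basis with the bit $x_1+\sum_jx_{j,0}+b$.

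The result is an eigenstate of $O_m$ with eigenvalue $(-1)^e$, uniformly distributed among such basis states. It is therefore a copy of $\omega$. If $\hat K$ has local error below $\beta/2$, its largest nonidentity Pauli coefficient in absolute value identifies $O_m$, and hence the secret.

### 3. Dependence on the decay rate

Compare $K_0=0$ with $K_1=5\varepsilon\,|0\rangle\langle0|^{\otimes s}$ on a connected set of $s=\lfloor\kappa\ln(1/5\varepsilon)\rfloor$ sites. Both are $\kappa$-quasi-local, and $\|\Delta_iK_1\|=5\varepsilon/2$ on this set. A learner with local error $\varepsilon$ must therefore distinguish them. Their thermal states differ by at most $2^{1-s}$ in trace norm, so $\Omega(2^s)=\varepsilon^{-\Omega(\kappa)}$ copies are required. ∎
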